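\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\mA}{\mathbf A}
\newcommand{\mK}{\mathbf K}
\newcommand{\mW}{\mathbf W}
\newcommand{\vc}{\bm c}
\newcommand{\vg}{\bm g}
\newcommand{\vp}{\bm p}
\newcommand{\vq}{\bm q}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vx}{\bm x}
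\newcommand{\vy}{\bm y}
\newcommand{\vz}{\bm z}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning and Computing $\Phi$-Equilibria by Pointwise Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Anagnostides, Tewolde, Berker, Farina, Conitzer, and Sandholm (2025) showed that, for a $k$-dimensional set $\Phi$ of deviations on a convex body given by an oracle,
\begin{itemize}
\item an efficient learner can reach average $\Phi$-regret $\epsilon$ in $\poly(k)/\epsilon^2$ rounds, and
\item an $\epsilon$-approximate $\Phi$-equilibrium of an $n$-player multilinear game can be found in time $\poly(n,k,\log(1/\epsilon))$.
\end{itemize}
We derive both theorems from one inequality, which is proved by expanding a square. The obstacle in this area is that one cannot efficiently project a map onto $\Phi$. We show that it is enough to project the \emph{values} of the map onto the strategy set. The resulting learner iterates the projected map and takes one unconstrained least-squares step. It needs no semi-separation oracle or shell sets and, unlike the shorter proofs found in 2026, it solves no zero-sum game or variational inequality. The equilibrium algorithm combines the same step with the ordinary ellipsoid method on a cube.
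\end{abstract}

\section{Introduction}

How much must a player know about her possible deviations in order not to regret any of them? In the framework of \emph{$\Phi$-regret}~\cite{GJ03}, a learner with strategy set $\cX$ is compared with what she would have earned by passing all her choices through a map $\phi:\cX\to\cX$ from a class $\Phi$. Constant maps give external regret. The class of all maps gives swap regret, which leads to correlated equilibria but is not efficiently learnable in general~\cite{DFGSZ24}.

The classical reduction of Gordon, Greenwald, and Marks~\cite{GGM08} asks the player to know a great deal: she must run a no-regret algorithm \emph{over $\Phi$}. Daskalakis, Farina, Fishelson, Pipis, and Schneider~\cite{DFFPS25} showed that this is intractable when $\cX$ is given by an oracle, already for affine maps. They got around the obstacle with a \emph{semi-separation oracle} and a changing sequence of outer approximations of $\Phi$, called \emph{shell sets}. Zhang et al.~\cite{Z25} extended that machinery to nonlinear deviations of polynomial dimension. This paper gives a short and direct proof of their two main theorems.

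\subsection{Our results: two theorems from one inequality}

The deviations in question are the following.

\begin{definition}[\cite{Z25}]
For $\cX\subseteq\R^d$ and a feature map $m:\cX\to\R^{k'}$, let $\Phi^m$ consist of the maps $\vx\mapsto\mK m(\vx)+\vc$, with $\mK\in\R^{d\times k'}$ and $\vc\in\R^d$, that send $\cX$ into $\cX$. We call $k:=d(k'+1)$ its dimension.
\end{definition}

Polynomial maps of degree $\ell$ are the main example, with $k=d^{O(\ell)}$. The first theorem concerns learning against an adversary, and the second concerns computation to high precision.

\begin{theorem}[Learning~\cite{Z25}; precise version in Theorem~\ref{thm:online}]\label{thm:intro-online}
Given a membership oracle for $\cX$, a learner running in time $\poly(k,1/\epsilon)$ can bring its average $\Phi^m$-regret down to $\epsilon$ within $\poly(k)/\epsilon^2$ rounds.
\end{theorem}

\begin{theorem}[Computation~\cite{Z25}; precise version in Theorem~\ref{thm:games}]\label{thm:intro-games}
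In an $n$-player multilinear game with membership and gradient oracles, and gradients of norm at most $B$, time $\poly(n,k,\log(B/\epsilon))$ suffices to find an $\epsilon$-approximate $\Phi^m$-equilibrium.
\end{theorem}

The statements are those of~\cite{Z25}, and our contribution is the proof. It uses no result from the literature on $\Phi$-regret. For Theorem~\ref{thm:intro-online}, the only algorithmic tool we import is approximate projection onto $\cX$. For Theorem~\ref{thm:intro-games}, we also use the volume bound for one ellipsoid step, the minimax theorem, and linear programming. We do not revisit the lower bound that~\cite{Z25} deduce from earlier work.

\subsection{Technical approach}

Absorb the constant term into the features, so that a deviation reads $\phi(\vx)=\mA f(\vx)$. We maintain an \emph{arbitrary} matrix $\mW$, and never ask whether it represents a deviation. If $\Pi$ is the projection onto $\cX$, then
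\[
\psi_{\mW}(\vx):=\Pi(\mW f(\vx))
\]
maps $\cX$ to itself whatever $\mW$ is. The learner plays the uniform distribution on an orbit of $\psi_\mW$. On seeing the utility vector $\vu$, she moves $\mW f(\vx)$ toward $\psi_\mW(\vx)+\eta\vu$ at the points $\vx$ that she played.

The map $\psi_\mW$ is generally not in $\Phi^m$, and its utility is not concave in $\mW$. This does no harm, because every true deviation has $\phi(\vx)\in\cX$, so projecting $\mW f(\vx)$ can only bring it closer to $\phi(\vx)$. As a result, \emph{whatever $\phi$ gains in a round is paid for by a drop in $\|\mW-\mA\|^2$} (Lemma~\ref{lem:key}). Summing this inequality over rounds proves Theorem~\ref{thm:intro-online}. Averaging it over matrices chosen by the ellipsoid method proves Theorem~\ref{thm:intro-games}.

\subsection{Further related work}

\begin{table}[t]
\centering\small
\caption{Proofs of the learning theorem. The first and last also yield the computation theorem.}
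\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & Passes through & Task in each round\\
\midrule
Zhang et al.~\cite{Z25} & shell sets and semi-separation & nested ellipsoid searches\\
Anagnostides et al.~\cite{AFFLS26} & response-based approachability & solve a zero-sum game\\
Farina and Perdomo~\cite{FP26} & multicalibrated forecasting & solve an expected VI\\
This paper & Lemma~\ref{lem:key} & iterate one map\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Other proofs}
The closest works are two recent papers that already remove semi-separation from the learning theorem (Table~\ref{tab:compare}). Anagnostides, Farina, Fishelson, Luo, and Schneider~\cite{AFFLS26} reduce the problem to approaching the convex hull of the best-response tensors, which they do by solving a zero-sum game in each round. Farina and Perdomo~\cite{FP26} best-respond to multicalibrated forecasts of the utilities. They obtain the forecasts from a no-regret learner over test functions together with a solver for expected variational inequalities (VIs), the solver being a second no-regret learner or the ellipsoid method. Both routes thus reduce to another online problem and apply a constructive minimax theorem in every round. Ours does neither: the regret analysis consists of one inequality and two telescoping sums. Those papers also obtain results that we do not, such as guarantees for profile swap regret and multicalibration.

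For the computation theorem, we know of no earlier proof that avoids semi-separation. We keep the two levels of the ellipsoid method used in~\cite{Z25}, and the mixture of product distributions introduced by Papadimitriou and Roughgarden~\cite{PR08}. Both levels, however, become the same elementary lemma about a cube, and no outer approximation of $\Phi^m$ is ever built.

\paragraph{Origins of the ingredients}
Playing a fixed point of the current deviation is the idea of~\cite{GGM08}. Expected fixed points, and their construction from orbits, are due to Zhang, Anagnostides, Farina, and Sandholm~\cite{ZAFS24}. Projecting the output of an unconstrained learner and charging it for infeasibility appears in Cutkosky and Orabona~\cite{CO18} and Hazan and Singh~\cite{HS21}. Our update is a Widrow--Hoff step, analyzed with the usual squared-distance potential~\cite{CLW96}; without its utility term it is the step used for split feasibility problems~\cite{Byrne02}. What appears to be new is the use of this step at an expected fixed point of the projected map.

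\section{Preliminaries}

\paragraph{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tuples of matrices. We write $\cB_r$ for the closed ball of radius $r$ about the origin. All distributions have finite support. Running time counts arithmetic operations and oracle calls.

\paragraph{Oracle access}
As in~\cite{Z25}, each strategy set $\cX\subseteq\R^d$ is convex, compact, given by a membership oracle, and in isotropic position. From isotropy we use only that $\cB_1\subseteq\cX\subseteq\cB_{d+1}$~\cite{KLS95}. We access $\cX$ through projections.

\begin{fact}\label{fact:proj}
Suppose that $\cB_r\subseteq\cX\subseteq\cB_1$, and let $\eta>0$. There is a map $\Pi:\R^d\to\cX$, computable at $\vy$ in time $\poly(d,\log(2+\|\vy\|+1/r+1/\eta))$, such that for all $\vy\in\R^d$ and $\vz\in\cX$,
\begin{align}
\ip{\vy-\Pi(\vy),\vz-\Pi(\vy)}&\le\eta^2/2,\label{eq:angle}\\
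\|\Pi(\vy)-\vz\|^2-\|\vy-\vz\|^2&\le\eta^2.\label{eq:closer}
\end{align}
\end{fact}

The exact Euclidean projection satisfies both inequalities with right-hand side $0$. The slack allows us to compute $\Pi$ by standard ellipsoid-based convex minimization over $\cX$, the same tool by which earlier proofs turn membership into linear optimization. Appendix~\ref{app:proj} has the details.

\subsection{\texorpdfstring{$\Phi$-regret and $\Phi$-equilibria}{Phi-regret and Phi-equilibria}}

In round $t=1,\dots,T$, the learner chooses a distribution $\mu^{(t)}$ on $\cX$, and an adversary then reveals $\vu^{(t)}\in[-1,1]^d$. The \emph{$\Phi$-regret} is
\[
\sup_{\phi\in\Phi}\ \sum_{t=1}^T\ \E_{\vx\sim\mu^{(t)}}\ip{\vu^{(t)},\phi(\vx)-\vx}.
\]

In a \emph{multilinear game}, player $i\in[n]$ has strategy set $\cX_i\subseteq\R^{d_i}$ and utility $u_i(\vx)=\ip{\vg_i(\vx_{-i}),\vx_i}$, where the gradient $\vg_i$ is affine in each $\vx_j$ separately. Under a product distribution we therefore have $\E\vg_i(\vx_{-i})=\vg_i(\E\vx_{-i})$. A distribution $\mu$ on strategy profiles is an \emph{$\epsilon$-approximate $\Phi$-equilibrium} if, for all $i$ and all $\phi_i$ in player $i$'s set of deviations,
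\[
\mathrm{gain}_i(\mu,\phi_i):=\E_{\vx\sim\mu}\ip{\vg_i(\vx_{-i}),\phi_i(\vx_i)-\vx_i}\le\epsilon.
\]

\subsection{The ellipsoid method on a cube}

The next lemma is needed only in Section~\ref{sec:games}. It is a special case of the accuracy certificates of Nemirovski, Onn, and Rothblum~\cite{NOR10}, and a form of the ellipsoid against hope~\cite{PR08}. We prove it from the textbook fact that any half of an ellipsoid in $\R^k$ lies in an explicit ellipsoid with at most $e^{-1/(2k+2)}$ times the original volume~\cite{GLS93}.

\begin{lemma}\label{lem:cube}
Let $\rho,L\ge1\ge\gamma>0$ and $\cQ=[-\rho,\rho]^k$, and let $F:\cQ\to\R^k$ be any function with $\|F\|\le L$. In time $\poly(k,\log(2\rho L/\gamma))$, with oracle access to $F$, one can find a distribution $\lambda$ on the queried points such that
\[
\E_{\vy\sim\lambda}\ip{F(\vy),\vz-\vy}\le\gamma\qquad\text{for all }\vz\in\cQ.
\]
\end{lemma}

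\begin{proof}
Run the ellipsoid method from $\cB_{\rho\sqrt k}$. If the center $\vy$ is outside $\cQ$, cut along a violated coordinate and keep the side of $\cQ$. Otherwise add $\vy$ to a list $S$ and keep the side $\{\vz:\ip{F(\vy),\vz-\vy}\ge0\}$; if $F(\vy)=\bm0$, simply return the point mass at $\vy$. Let $\theta:=\gamma/(4L\rho\sqrt k)$, and stop once the volume is below that of $\theta\cQ$. This takes $O(k^2\log(k/\theta))$ steps.

For every $\vz\in\cQ$, some $\vy\in S$ has $\ip{F(\vy),\vz-\vy}\le\gamma/2$. Otherwise the cube $(1-\theta)\vz+\theta\cQ\subseteq\cQ$, whose points are within $\gamma/(2L)$ of $\vz$, would have survived every cut. By the minimax theorem, some distribution $\lambda$ on $S$ therefore satisfies
\[
\max_{\vz\in\cQ}\E_{\vy\sim\lambda}\ip{F(\vy),\vz-\vy}
=\rho\Big\|\E_{\vy\sim\lambda}F(\vy)\Big\|_1-\E_{\vy\sim\lambda}\ip{F(\vy),\vy}\le\gamma/2.
\]
Minimizing the middle expression over $\lambda$ is an explicit linear program. Solve it to within $\gamma/2$.
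\end{proof}

\section{Normalizing deviations of polynomial dimension}\label{sec:normal}

We work under the following conditions, all of which follow from~\cite[Assumption 3.1]{Z25}.

\begin{assumption}\label{ass}
The map $m$ can be evaluated in time $\poly(k)$, and the identity belongs to $\Phi^m$. Moreover, $\cB_\delta\subseteq\conv m(\cX)\subseteq\cB_M$ for given $M,1/\delta\le\poly(k)$.
\end{assumption}

We first change units. Shrink each strategy set by the factor $d+1$, where $d$ is its dimension, and express features, deviations, and utilities in the new coordinates. This leaves the set $m(\cX)$ unchanged. Then divide all payoffs by $C:=(d+1)\sqrt d$ in the online problem, or by $C:=B\max_i(d_i+1)$ in a game with $\|\vg_i\|\le B$. Regrets and gains are divided by $C$. \emph{In all lemmas and proofs below, then, $\cB_{1/(d+1)}\subseteq\cX\subseteq\cB_1$, and utility vectors and gradients have norm at most $1$.} Finally, put
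\[
f(\vx):=\frac{(m(\vx),1)}{\sqrt{M^2+1}},\qquad D:=\sqrt{(M^2+1)(1+k'/\delta^2)}\le\poly(k),
\]
so that $\|f(\vx)\|\le1$ on $\cX$.

\begin{lemma}\label{lem:norm}
Every $\phi\in\Phi^m$ can be written as $\phi(\vx)=\mA f(\vx)$ with $\mA\in\R^{d\times(k'+1)}$ and $\|\mA\|\le D$.
\end{lemma}

\begin{proof}
Let $\phi(\vx)=\mK m(\vx)+\vc$. The affine map $\bm w\mapsto\mK\bm w+\vc$ sends $\conv m(\cX)\supseteq\cB_\delta$ into $\cX\subseteq\cB_1$. Evaluating it at $\bm0$ and at $\pm\delta\bm e_j$ gives $\|\vc\|\le1$ and $\|\mK\bm e_j\|\le1/\delta$. Take $\mA=\sqrt{M^2+1}\,[\mK\mid\vc]$.
\end{proof}

\section{Pointwise projection and the key inequality}

\begin{definition}[\cite{ZAFS24}]
A distribution $\mu$ on $\cX$ is an \emph{$\eta$-expected fixed point} of $\psi:\cX\to\cX$ if $\|\E_{\vx\sim\mu}[\psi(\vx)-\vx]\|\le\eta$.
\end{definition}

Fix $\eta>0$ and the corresponding map $\Pi$ of Fact~\ref{fact:proj}. For any $\mW\in\R^{d\times(k'+1)}$, let $\psi_\mW(\vx):=\Pi(\mW f(\vx))$. Given a distribution $\mu$ on $\cX$ and a utility vector $\vu$, define
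\begin{equation}\label{eq:update}
\mW^+:=\mW+\E_{\vx\sim\mu}\Big[\big(\psi_\mW(\vx)+\eta\vu-\mW f(\vx)\big)f(\vx)^\top\Big].
\end{equation}
With the single feature $f\equiv1$, this is projected gradient ascent: $\mW^+=\Pi(\mW)+\eta\vu$. The familiar one-step inequality of that method holds for all features.

\begin{lemma}[Key inequality]\label{lem:key}
Let $\mu$ be an $\eta$-expected fixed point of $\psi_\mW$, and let $\|\vu\|\le1$. If $\phi(\vx)=\mA f(\vx)$ maps $\cX$ into $\cX$, then
\[
\E_{\vx\sim\mu}\ip{\vu,\phi(\vx)-\vx}\le\frac{\|\mW-\mA\|^2-\|\mW^+-\mA\|^2}{2\eta}+2\eta.
\]
\end{lemma}

\begin{proof}
Fix $\vx\in\cX$, and write $\vy=\mW f(\vx)$, $\vz=\mA f(\vx)\in\cX$, and $\vv=\Pi(\vy)+\eta\vu-\vy$. Using $\|f(\vx)\|\le1$ and then~\eqref{eq:closer},
\begin{align*}
\|\mW+\vv f(\vx)^\top-\mA\|^2-\|\mW-\mA\|^2
&\le2\ip{\vv,\vy-\vz}+\|\vv\|^2\\
&=\|\Pi(\vy)+\eta\vu-\vz\|^2-\|\vy-\vz\|^2\\
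&\le2\eta\ip{\vu,\psi_\mW(\vx)-\phi(\vx)}+2\eta^2.
\end{align*}
Average over $\vx\sim\mu$. By convexity, the left side is then at least $\|\mW^+-\mA\|^2-\|\mW-\mA\|^2$. Since $\mu$ is an $\eta$-expected fixed point, the right side is at most $2\eta\E\ip{\vu,\vx-\phi(\vx)}+4\eta^2$.
\end{proof}

\section{\texorpdfstring{Minimizing $\Phi^m$-regret online}{Minimizing Phi-regret online}}

The learner is Algorithm~\ref{alg:online}. The following statement recovers~\cite[Theorem 6.4]{Z25}.

\begin{algorithm}[ht]
\caption{$\Phi^m$-regret minimization by pointwise projection}\label{alg:online}
\DontPrintSemicolon
Set $\eta:=D/(2\sqrt T)$, $N:=\lceil1/\eta\rceil$, and $\mW^{(1)}:=\mathbf0$\;
\For{$t=1,\dots,T$}{
Set $\vx_0:=\bm0$ and $\vx_{j+1}:=\Pi(\mW^{(t)}f(\vx_j))$ for $j=0,\dots,N-1$\;
Play $\mu^{(t)}$, which puts weight $1/N$ on each of $\vx_0,\dots,\vx_{N-1}$, and observe $\vu^{(t)}$\;
Set $\mW^{(t+1)}:=\mW^{(t)}+\frac1N\sum_{j=0}^{N-1}\big(\vx_{j+1}+\eta\vu^{(t)}-\mW^{(t)}f(\vx_j)\big)f(\vx_j)^\top$\;
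}
\end{algorithm}

\begin{theorem}[Precise version of Theorem~\ref{thm:intro-online}]\label{thm:online}
Let $\cX$ be an isotropic convex body with a membership oracle, and let $m$ satisfy Assumption~\ref{ass}. Against any adversary, Algorithm~\ref{alg:online} has average $\Phi^m$-regret at most $2CD/\sqrt T=\poly(k)/\sqrt T$, where $C=(d+1)\sqrt d$. Each round uses $O(\sqrt T)$ projections and takes time $\sqrt T\cdot\poly(k,\log T)$.
\end{theorem}

\begin{proof}
In round $t$, we have $\E_{\vx\sim\mu^{(t)}}[\psi_{\mW^{(t)}}(\vx)-\vx]=(\vx_N-\vx_0)/N$, which has norm at most $1/N\le\eta$. The update is~\eqref{eq:update}, so Lemma~\ref{lem:key} applies. For $\phi\in\Phi^m$, take $\mA$ from Lemma~\ref{lem:norm} and sum over $t$:
\[
\sum_{t=1}^T\E_{\vx\sim\mu^{(t)}}\ip{\vu^{(t)},\phi(\vx)-\vx}\le\frac{D^2}{2\eta}+2\eta T=2D\sqrt T.
\]
Returning to the original units multiplies this by $C$.

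For the running time, Lemma~\ref{lem:key} with $\mA=\mathbf0$ shows that $\|\mW^{(t)}\|^2$ grows by at most $2\eta+4\eta^2$ per round. So every projected point has norm at most $\poly(k,T)$, and each of the $N$ projections takes time $\poly(k,\log T)$.
\end{proof}

\section{\texorpdfstring{Computing $\Phi^m$-equilibria in polynomial time}{Computing Phi-equilibria in polynomial time}}\label{sec:games}

The last proof took two uniform averages, one over an orbit and one over rounds. When $\eta$ is exponentially small, both have too many terms, and we replace each by a call to Lemma~\ref{lem:cube}. The first replacement is~\cite[Theorem 4.3]{Z25}. We adapt its argument, using projection in place of linear optimization.

\begin{lemma}\label{lem:efp}
For $0<\eta\le1$, an $\eta$-expected fixed point of any $\psi:\cX\to\cX$ can be found in time $\poly(d,\log(2/\eta))$, given oracle access to $\psi$.
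\end{lemma}

\begin{proof}
For $\vy\in\R^d$, let $\vx=\Pi(\vy)$ and $F(\vy):=\psi(\vx)-\vx$. Then $\|F(\vy)\|\le2$, and by~\eqref{eq:angle},
\[
\ip{F(\vy),\vy}=\ip{\psi(\vx)-\vx,\vy-\vx}+\ip{\psi(\vx)-\vx,\vx}\le3.
\]
Lemma~\ref{lem:cube} with $\rho=4/\eta$ and $\gamma=1$ thus gives $\lambda$ such that $\ip{\E_{\vy\sim\lambda}F(\vy),\vz}\le4$ for all $\vz\in[-\rho,\rho]^d$. Hence $\|\E_{\vy\sim\lambda}F(\vy)\|\le\eta$. Output the distribution of $\Pi(\vy)$ for $\vy\sim\lambda$.
\end{proof}

The second replacement recovers~\cite[Theorem 5.1]{Z25}.

\begin{theorem}[Precise version of Theorem~\ref{thm:intro-games}]\label{thm:games}
In an $n$-player multilinear game, let each $\cX_i$ be an isotropic convex body, let $\Phi^{m_i}$ have dimension $k_i$ and satisfy Assumption~\ref{ass}, and let $\|\vg_i\|\le B$. Put $k=\sum_ik_i$, and suppose that membership in $\cX_i$ and the gradient $\vg_i$ can be evaluated in time $\poly(n,k)$. Then time $\poly(n,k,\log(B/\epsilon))$ suffices to compute an $\epsilon$-approximate $\Phi^m$-equilibrium, given as a mixture of product distributions.
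\end{theorem}

\begin{proof}
Set $\eta:=\min\{1,\epsilon/((2n+1)C)\}$, and let $D$ be the largest of the players' bounds in Lemma~\ref{lem:norm}. Regard a point of $\cQ=[-D,D]^k$ as a tuple of matrices $\mW=(\mW_1,\dots,\mW_n)$. Given such a point:
\begin{enumerate}
\item find an $\eta$-expected fixed point $\mu_i$ of each $\psi_{\mW_i}$ by Lemma~\ref{lem:efp}, and let $\nu_\mW:=\mu_1\times\dots\times\mu_n$;
\item compute each $\bar\vg_i:=\E_{\vx\sim\nu_\mW}\vg_i(\vx_{-i})$ by one gradient call at the mean of $\nu_\mW$;
\item obtain $\mW_i^+$ from $\mW_i$, $\mu_i$, and $\bar\vg_i$ by~\eqref{eq:update}, and let $F(\mW):=\mW^+-\mW$.
\end{enumerate}
This takes time $\poly(n,k,\log(2/\eta))$. Since $\|\mW_i^+-\mW_i\|\le2+\|\mW_i\|$, we have $\|F\|\le2\sqrt n+D\sqrt k$ on $\cQ$. Apply Lemma~\ref{lem:cube} to $F$ with $\gamma=\eta^2$, and output $\mu:=\E_{\mW\sim\lambda}\nu_\mW$. The total time is as claimed.

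Now take any deviations $\phi_i\in\Phi^{m_i}$, with matrices $\mA=(\mA_1,\dots,\mA_n)\in\cQ$ from Lemma~\ref{lem:norm}. By independence, $\mathrm{gain}_i(\nu_\mW,\phi_i)=\E_{\vx_i\sim\mu_i}\ip{\bar\vg_i,\phi_i(\vx_i)-\vx_i}$. Summing Lemma~\ref{lem:key} over the players gives
\[
\sum_{i=1}^n\mathrm{gain}_i(\nu_\mW,\phi_i)
\le\frac{\|\mW-\mA\|^2-\|\mW+F(\mW)-\mA\|^2}{2\eta}+2n\eta
\le\frac{\ip{F(\mW),\mA-\mW}}{\eta}+2n\eta.
\]
Averaging over $\mW\sim\lambda$ yields $\sum_i\mathrm{gain}_i(\mu,\phi_i)\le(2n+1)\eta\le\epsilon/C$. Taking all but one of the $\phi_i$ to be the identity bounds each player's gain by $\epsilon/C$, which is $\epsilon$ in the original units.
\end{proof}

\section{Conclusions and open problems}

Both theorems rest on two properties of a deviation: its coefficients are bounded, and its values lie in $\cX$. The second property is used one point at a time, which is why the hardness of optimizing over $\Phi^m$ never arises.

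Two questions remain. Can an update like~\eqref{eq:update} attain regret $\poly(k)\sqrt T$ with a number of projections per round that does not grow with $T$? And can the two levels of the ellipsoid method in Section~\ref{sec:games} be merged into one?

\appendix

\section{Projection from a membership oracle}\label{app:proj}

We use the following result~\cite[Theorem 4.3.13]{GLS93}. Let $\cB_r\subseteq\cX\subseteq\cB_1$ be a convex body with a (weak) membership oracle, let $h:\R^d\to\R$ be a convex function with an evaluation oracle, and let $0<\gamma<r$. A deterministic algorithm, running in oracle-polynomial time, finds a point $\vq$ within distance $\gamma$ of $\cX$ such that $h(\vq)\le h(\vx)+\gamma$ whenever $\vx+\cB_\gamma\subseteq\cX$. For $h(\vx)=\|\vx-\vy\|^2$, the time is $\poly(d,\log(2+\|\vy\|+1/\gamma))$.

\begin{proof}[Proof of Fact~\ref{fact:proj}]
This $h$ is $\Lambda$-Lipschitz on $\cB_2$, where $\Lambda:=2\|\vy\|+4$. Let $s:=\min\{1,\eta^4\}/(12\Lambda^3)$, run the algorithm with $\gamma=sr$, and set $\Pi(\vy):=\vp:=\vq/(1+s)$. As $\cB_\gamma\subseteq s\cX$, we have $\vp\in\cX$, and so $\|\vp-\vq\|\le s$.

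Let $\vp^*$ be the exact projection of $\vy$, so that $\ip{\vy-\vp^*,\vz-\vp^*}\le0$ for all $\vz\in\cX$. Since $(1-s)\vp^*+\cB_\gamma\subseteq\cX$, we have $h(\vq)\le h((1-s)\vp^*)+\gamma$. It follows that
\[
\|\vp-\vp^*\|^2\le h(\vp)-h(\vp^*)\le2\Lambda s+\gamma\le3\Lambda s.
\]
Hence, for every $\vz\in\cX$,
\[
\ip{\vy-\vp,\vz-\vp}=\ip{\vy-\vp^*,\vz-\vp^*}+\ip{\vp^*-\vp,\ \vz-\vp^*+\vy-\vp}\le\Lambda\sqrt{3\Lambda s}\le\eta^2/2.
\]
This is~\eqref{eq:angle}. It implies~\eqref{eq:closer}, because $\|\vp-\vz\|^2-\|\vy-\vz\|^2=2\ip{\vy-\vp,\vz-\vp}-\|\vy-\vp\|^2$.
\end{proof}

\end{document}
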